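# On the limits of deflation for a convection–diffusion problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study deflated GMRES for the upwind convection–diffusion matrix on an $L\times L$ grid, with a constant flow along a grid axis and no further preconditioner. Let $\beta$ be the mesh Péclet number, allow $m$ deflation vectors with $L\le m<L^2$, and put $N=L^2/m$. For Galerkin deflation, and more generally whenever the deflated operator is positive definite, every choice of vectors needs at least a constant times
$$\min\{N,\ \max\{N^{1/2},(\beta N^2)^{1/3}\}\}$$
iterations to halve the worst-case residual. Piecewise constant deflation on rectangles stretched along the flow attains this bound up to an absolute constant. Square subdomains, on a large enough grid, need order $N^{1/2}+\beta N$ iterations. At $\beta=1$ the optimum is thus $N^{2/3}$, against $N$ for squares.

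*Mathematics Subject Classification:* 65F10, 65N22, 65N55

*Keywords and Phrases:* deflation, GMRES, convection–diffusion, lower bounds, subdomain shape

## 1. Background: deflation and convection

Deflation replaces a linear system $Au=f$ of order $n$ by $PA\tilde u=Pf$, where
$$P=I-AZ(Y^TAZ)^{-1}Y^T .$$
The columns of $Z$ are the deflation vectors, and $Y^TAZ$ is assumed nonsingular. All residuals lie in $\operatorname{span}\{Y\}^\perp$, and we write $B$ for the restriction of $PA$ to this space. Let $\mathcal P_k$ be the set of real polynomials of degree at most $k$ with $p(0)=1$. The worst-case GMRES residual and iteration count are
$$\psi_k(B)=\max_{\|r\|=1}\ \min_{p\in\mathcal P_k}\|p(B)r\|,\qquad J=\min\{k:\psi_k(B)\le \tfrac12\}.$$
Norms are Euclidean. The letters $c,C$ denote positive absolute constants, and $\lesssim$ and $\asymp$ hide such constants.

In *subdomain deflation*, due to Nicolaides [11], $Y=Z$ consists of the indicator vectors of a partition of the grid. For symmetric problems, Frank and Vuik [5] bound its condition number through Neumann problems on the subdomains, and for the Poisson equation they recommend subdomains of aspect ratio one. For nonsymmetric problems they report similar convergence provided the nonsymmetric part is not too strong. We ask where this similarity ends, which shape is best beyond that point, and whether other vectors could do better.

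Our model is flow through a channel. On the grid $\{1,\dots,L\}^2$, with $n=L^2$, let
$$A=S+\beta D,\qquad S=S_x+S_y,\qquad \beta\ge0 .$$
Here $S_x=\operatorname{tridiag}(-1,2,-1)$ acts on the first index. The matrix $S_y$ acts on the second index and is the same, except that its first and last diagonal entries are $1$ (insulated walls). Finally, $(Du)_{ij}=u_{ij}-u_{i-1,j}$ with $u_{0j}=0$. We have $0<S\le8$ and
$$\|Du\|^2\le2\operatorname{Re}\langle Du,u\rangle,\qquad \|Du\|^2,\ \|D^Tu\|^2\le\langle Su,u\rangle. \tag{1.1}$$

Call a deflation *positive* if $v^TBv>0$ for all $v\ne0$.

**Example.** The three usual choices of $Y$ are positive for every $Z$. If $Y=Z$, then $Bv=Au$ with $u-v\in\operatorname{span}\{Z\}$ and $Z^TAu=0$, so $v^TBv=u^TAu$. If $Y=AZ$, or if $Y$ spans an invariant subspace of $A^T$, then $v^TBv=v^TAv$.

**Theorem 1.1** *Let $L\le m<n$, $N=n/m$ and*
$$K=\min\{N,\ \max\{N^{1/2},(\beta N^2)^{1/3}\}\}.$$

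(i) *Every positive deflation of $A$ with at most $m$ vectors has $J\ge cK$.*

(ii) *Subdomain deflation with a suitable partition into at most $m$ rectangles has $J\le CK$.*

**Theorem 1.2** *Let $a$ and $b$ divide $L$, with $2\le b\le a\le b+\beta b^2\le L$. Subdomain deflation with rectangles of $a$ cells along the flow and $b$ cells across it has $J\asymp b+\beta b^2$.*

Nonsymmetric deflation is analysed in [3, 6]. The closest quantitative results we know are those of Spillane and Szyld [13, 14], who prove upper bounds for preconditioned GMRES with spectral deflation spaces. Liesen and Strakoš [9] explain the slow initial phase of undeflated GMRES for a convection–diffusion model. In multigrid, the trouble caused by errors that are smooth along the flow, and the benefit of aggregating in that direction, are familiar [1, 12]. We know of no earlier lower bound for this problem that holds for arbitrary deflation vectors and is sharp in $\beta$.

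For $\beta=0$ and $Y=Z$, eigenvalue interlacing is available. For $\beta>0$ the matrix $B$ is nonnormal, and its eigenvalues need not lie near those of $A$. A lower bound on $\min_p\|p(B)\|$ would not suffice either, since this quantity can be far larger than $\psi_k(B)$ [15]. Section 2 deals with both difficulties. Section 3 gives the upper bound for rectangles, and Section 4 compares their shapes.

## 2. A lower bound for deflation

Three supporting lemmas come first. Faber, Liesen and Tichý [4] show that a worst-case initial residual is a singular vector of its residual matrix $p(B)$. A second variation shows how far down the list its singular value can lie.

**Lemma 2.1** *If $B$ is real and nonsingular, there is a $p\in\mathcal P_k$ such that $\|p(B)v\|\le\psi_k(B)\|v\|$ on a subspace of codimension at most $k$.*

**Proof.** Write $\psi=\psi_k(B)$. If $\psi=0$, take $r$ with the same minimal polynomial as $B$. Its optimal polynomial has $p(B)=0$.

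Otherwise let $r$ be a maximizer, which exists by upper semicontinuity. Let $p$ be optimal for $r$, and put $X=p(B)$. The vectors $Br,\dots,B^kr$ are orthogonal to $Xr$. They are independent, since otherwise some element of $\mathcal P_k$ would annihilate $r$. Impose on $v$ the conditions
$$\langle Xv,B^jr\rangle+\langle Xr,B^jv\rangle=0,\qquad 1\le j\le k,$$
and set $r_\epsilon=r+\epsilon v$. Then $\langle Xr_\epsilon,B^jr_\epsilon\rangle=O(\epsilon^2)$, so the squared GMRES residual for $r_\epsilon$ is $\|Xr_\epsilon\|^2-O(\epsilon^4)$. Hence
$$\|Xr_\epsilon\|^2-\psi^2\|r_\epsilon\|^2\le O(\epsilon^4).$$
The left side is a quadratic in $\epsilon$ without constant term. Its linear coefficient must therefore vanish, and its quadratic coefficient must be nonpositive. □

A matrix $T$ is *accretive* if $T+T^*\ge0$. Von Neumann's inequality [10] then states that $\|f(T)\|\le\sup_{\operatorname{Re}z\ge0}|f(z)|$ for $f$ analytic on the closed right half-plane.

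**Lemma 2.2** *Let $T$ and $\hat T$ be accretive, with $\hat T$ normal and $\operatorname{rank}(T-\hat T)\le m'$. Let $s>0$, $\operatorname{Re}z_0\ge0$, $t=s+\operatorname{Re}z_0$ and $H=\{\operatorname{Re}z\ge-s\}$. Let $V$ be spanned by eigenvectors of $\hat T$ whose eigenvalues satisfy $|z-z_0|\le t/4$. For each $j\ge1$ there is a subspace $V_j\subset V$ of codimension at most $jm'$ such that*
$$\|f(T)v-f(\hat T)v\|\le2^{1-j}\sup_H|f|\ \|v\|$$
*for all $v\in V_j$ and all bounded analytic $f$ on $H$.*

**Proof.** Define $V_j$ by $(T-\hat T)\hat T^iv=0$ for $0\le i<j$. Polynomials of degree at most $j$ in $T$ and in $\hat T$ agree on $V_j$. Put $f_0=f$ and $f_{i+1}(z)=(f_i(z)-f_i(z_0))/(z-z_0)$. Since $|z-z_0|\ge t$ on $\partial H$, the maximum principle gives $\sup_H|f_j|\le(2/t)^j\sup_H|f|$. Now
$$f(T)v-f(\hat T)v=(f_j(T)-f_j(\hat T))(\hat T-z_0)^jv,$$
and von Neumann's inequality finishes the proof. □

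The third lemma is a variant of the classical minimum modulus estimate [8].

**Lemma 2.3** *Let $h$ be entire, with $h(0)=1$ and $|h(\zeta)|\le e^{\alpha|\zeta|}$. Let $0<d\le R$ and $\alpha d\le1/100$. There is a set $E\subset[-R,R]$ of measure at least $R$ such that $|h(\zeta)|\ge e^{-C\alpha R}$ whenever $\operatorname{dist}(\zeta,E)\le d$.*

**Proof.** By Jensen's formula, $h$ has $q\le4e\alpha R$ zeros $\zeta_i$ in $|\zeta|<4R$. Dividing $h$ by their Blaschke product for this disc leaves a zero-free function. Its modulus is at most $e^{4\alpha R}$ in the disc and at least $1$ at the origin. Harnack's inequality therefore gives
$$|h(\zeta)|\ge e^{-8\alpha R}\prod_i\frac{|\zeta-\zeta_i|}{8R},\qquad|\zeta|\le2R.$$
The nonnegative function $\sum_i\log(8R/|x-\zeta_i|)$ has integral at most $CRq$ over $[-R,R]$. It is thus at most $2Cq$ outside a set of measure at most $R/2$. Remove that set, and also the points within $2d$ of some $\zeta_i$, which have measure at most $4dq\le R/2$. Moving a distance at most $d$ from a remaining point at most halves each factor of the product. □

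We now prove the main lower bound. The plan is to find a place where a given polynomial is large at many eigenvalues of the periodic problem, and to carry this over to $B$ by Lemma 2.2.

**Proof of Theorem 1.1(i).** Let $1\le k\le c_0K$, where $c_0\le1$ is chosen last. No other constant will depend on $c_0$. Note that $k\le c_0N\le c_0L\le m$. We show that every $p\in\mathcal P_k$ satisfies $\|p(B)v\|\ge\frac23\|v\|$ on a complex subspace of dimension at least $m+1$. Lemma 2.1, after complexification, then gives $\psi_k(B)\ge\frac23$.

*Step 1: the periodic problem.* Scaling does not affect GMRES, so divide $A$ and $B$ by $1+\beta$ and put $\theta=\beta/(1+\beta)$. Let $T$ equal $B$ on $\operatorname{span}\{Y\}^\perp$ and $0$ on $\operatorname{span}\{Y\}$. It is accretive and differs from $A$ by rank at most $2m$. Let $\hat T$ be the periodic version of $A$. Only boundary rows change, so
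$$\operatorname{rank}(T-\hat T)\le2m+4L\le6m.$$
The matrix $\hat T$ is normal and accretive, with eigenvalues
$$\gamma(\xi)+(1-\theta)(2-2\cos\eta),\qquad\gamma(\xi)=2-\theta-e^{-i\xi}-(1-\theta)e^{i\xi},$$
for $\xi,\eta\in\frac{2\pi}L\mathbb Z$ modulo $2\pi$. For real $\xi$, the curve $\gamma(\xi)=(2-\theta)(1-\cos\xi)+i\theta\sin\xi$ is a possibly degenerate ellipse, and $|\gamma'(\xi)|\ge\max\{\theta,|\sin\xi|\}$.

The map $\omega\mapsto2-\theta-\omega^{-1}-(1-\theta)\omega$ takes $0<|\omega|<1$ conformally onto the exterior of this ellipse. For $\operatorname{Re}z<0$ write its inverse as $\omega(z)=e^{i(x+iy)}$, with $|x|\le\pi$ and $y>0$. For real $\xi$,
$$|z-\gamma(\xi)|=\frac{|\omega-e^{i\xi}|\,|1-(1-\theta)\omega e^{i\xi}|}{|\omega|}\ge(e^y-1)(1-(1-\theta)e^{-y})\ge\tfrac12y(y+\theta). \tag{2.1}$$
Also, $\operatorname{Re}z<0$ means $(e^y+(1-\theta)e^{-y})\cos x>2-\theta$. This implies
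$$x^2\lesssim y(y+\theta), \tag{2.2}$$
by Taylor expansion if $y\le1$ and trivially otherwise.

*Step 2: a weighted maximum.* Put
$$\vartheta=\theta+1/k,\qquad w(x)=(1+x^2)^{1/3}-1,\qquad\Psi(x)=k\vartheta\,w(x/\vartheta).$$
We have $w(x)\asymp x^2(1+|x|)^{-4/3}$, $|w'|\le1$, and
$$|w(x+h)+w(x-h)-2w(x)|\lesssim\min\{h^2,|h|^{2/3}\}.$$
Consequently the Poisson integral of $\Psi$ at $x+iy$ exceeds $\Psi(x)$ by at most
$$C|y|k\vartheta\int_0^\infty\min\{(h/\vartheta)^2,(h/\vartheta)^{2/3}\}\,\frac{dh}{h^2}\lesssim k|y|.$$

Let $F=p\circ\gamma$, a trigonometric polynomial of degree at most $k$. Let $M=\max_{\mathbb R}|F|e^{-\Psi}$. Then $M\ge|F(0)|=1$, and the maximum is attained at some $\xi_0\in[-\pi,\pi]$. The functions $e^{\pm ik\xi}F(\xi)$ are bounded and analytic in the upper and lower half-plane respectively. Their log-moduli thus lie below the Poisson integral of $\log M+\Psi$, and
$$|F(x+iy)|\le Me^{\Psi(x)+Ck|y|}. \tag{2.3}$$

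*Step 3: damping.* Put $s=\vartheta/k$, $H=\{\operatorname{Re}z\ge-s\}$ and $\varphi(z)=\omega(-2s-z)$. On $H$ this function is analytic, has modulus below $1$, and is $O(1/|z|)$ at infinity. On $\partial H$ we have $-2s-z=\bar z$, so $|\varphi(z)|=|\omega(z)|=e^{-y}$. There (2.2) gives $\Psi(x)\lesssim kx^2/(\vartheta+|x|)\lesssim ky$. By (2.3) and the maximum principle, there is an integer $l$ with $k\le l\le Ck$ such that
$$\sup_H|p\varphi^l|\le M. \tag{2.4}$$

Let $z_0=\gamma(\xi_0)$ and $t=s+\operatorname{Re}z_0\asymp s+\xi_0^2$. Define $\delta>0$ by $\delta(\delta+\theta)=t$, so that $1/k\le\delta\lesssim1$. If $|z-z_0|\le t/4$, then $-2s-z$ is within $9t/4$ of $\bar z_0=\gamma(-\xi_0)$. By (2.1),
$$|\varphi(z)|\ge e^{-5\delta}\qquad\text{for }|z-z_0|\le t/4. \tag{2.5}$$

*Step 4: comparison of scales.* Put $q=1+|\xi_0|/\vartheta$, $g=1+\Psi(\xi_0)$ and $\mu=\theta+g/k$. From $\delta+\theta\ge\max\{\vartheta,\sqrt t\}$, $\delta\le\sqrt t$ and $s\le\vartheta^2$ we get $\delta+\theta\asymp\vartheta q$. Hence
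$$k\delta\asymp1+\frac{k\xi_0^2}{\vartheta q},\qquad g\asymp1+\frac{k\xi_0^2}{\vartheta q^{4/3}},\qquad\mu=\vartheta(1+\xi_0^2/\vartheta^2)^{1/3}\asymp\vartheta q^{2/3}.$$
In particular,
$$g\lesssim k\delta\lesssim g\sqrt{\mu/\vartheta},\qquad\vartheta\le\mu\lesssim1. \tag{2.6}$$

*Step 5: counting eigenvalues.* By (2.3) and $|\Psi'|\le k$, the function $h(\zeta)=F(\xi_0+\zeta)/F(\xi_0)$ satisfies $|h(\zeta)|\le e^{Ck|\zeta|}$. Apply Lemma 2.3 with $d=\epsilon/k$ and $R=\epsilon g/k\lesssim\epsilon\delta$. If $\epsilon$ is a small enough absolute constant, then $R\le1$, and every complex $\xi'$ within $d$ of $\xi_0+E$ satisfies
$$|p(\gamma(\xi'))|\ge Me^{g-1-C\epsilon g}\ge\tfrac34M,\qquad|\gamma(\xi')-z_0|\le CR(\theta+|\xi_0|+R)\le t/4. \tag{2.7}$$
Fix such an $\epsilon$.

Remove from $E$ the points $x$ with $|\sin(\xi_0+x)|<R/20$. Measure at least $R/2$ remains. For small $c_0$ we have $\pi/L\le d/40$. At least $RL/(4\pi)$ grid frequencies $\xi$, distinct modulo $2\pi$, lie within $\pi/L$ of $\xi_0+E$. Each of them has
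$$|\gamma'(\xi)|\ge\max\{\theta,R/40\}\gtrsim\mu\ge1/k.$$
Since $\gamma''$ is bounded near the real axis, Rouché's theorem on a circle of radius $c/k$ shows that $\gamma$ takes every value within $c\mu/k$ of $\gamma(\xi)$ at some $\xi'$ with $|\xi'-\xi|\le d/2$. So each grid frequency $\eta$ with $\eta^2\le c(1+\beta)\mu/k$ gives an eigenvalue $\gamma(\xi')$ of $\hat T$ satisfying (2.7).

Let $V$ be the span of the corresponding eigenvectors. Then
$$\dim V\gtrsim n\,\frac gk\min\Big\{1,\sqrt{(1+\beta)\mu/k}\Big\}\gtrsim n\,\delta\min\Big\{1,\sqrt{(1+\beta)\vartheta/k}\Big\}.$$
The second inequality follows from (2.6): for $\beta\ge1$ we have $\mu\asymp\vartheta$, while for $\beta<1$ the first minimum is comparable to its second argument. Finally, $(1+\beta)\vartheta\ge\beta+1/k$ and $k\le c_0K$ give
$$\dim V\gtrsim k\delta\,m\,\min\Big\{\frac Nk,\ \max\Big\{\frac N{k^2},\frac{N\sqrt\beta}{k^{3/2}}\Big\}\Big\}\ge\frac{k\delta\,m}{c_0}.$$

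*Step 6: transfer to $T$.* Since $k\delta\ge1$, we can choose $j\lesssim k\delta$ with $2^{1-j}\le e^{-5l\delta}/20$. For small $c_0$, the subspace $V_j$ of Lemma 2.2 has dimension at least $\dim V-6jm\ge2m+1$.

For $v\in V_j$ put $v'=\varphi(T)^lv$ and $\hat v=\varphi(\hat T)^lv\in V$. By (2.5), $\|\hat v\|\ge e^{-5l\delta}\|v\|$. Applying Lemma 2.2 to $\varphi^l$ and, with (2.4), to $p\varphi^l$, we get
$$\|v'-\hat v\|\le\tfrac1{20}\|\hat v\|,\qquad\|p(T)v'-p(\hat T)\hat v\|\le\tfrac M{20}\|\hat v\|.$$
By (2.7), $\|p(\hat T)\hat v\|\ge\frac34M\|\hat v\|$. Thus $v\mapsto v'$ is injective and $\|p(T)v'\|\ge\frac23\|v'\|$. Intersecting the image with $\operatorname{span}\{Y\}^\perp$ loses at most $m$ dimensions. □

## 3. Subdomain deflation with rectangles

Take a tensor product partition whose intervals have lengths in $[a,2a]$ along the flow and in $[b,2b]$ across it, where
$$1\le b\le a\le2(b+\beta b^2). \tag{3.1}$$
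We also consider the *line case*, in which the intervals across the flow are single points and (3.1) is replaced by $1\le a\le2\beta$.

Let $\Pi_x$ and $\Pi_y$ average over the intervals. Then $\Pi=\Pi_x\Pi_y$ is the orthogonal projection onto $\operatorname{span}\{Z\}$. Since $PAZ=0$, we have $B^{-1}f=(I-\Pi)A^{-1}f$. By (1.1), $\|Au\|^2\le8(1+\beta)\operatorname{Re}\langle Au,u\rangle$, and so
$$\operatorname{Re}\langle B^{-1}f,f\rangle\ge\frac{\|f\|^2}{8(1+\beta)},\qquad\|B\|\le8(1+\beta). \tag{3.2}$$

### 3.1 The inverse of the deflated matrix

The Neumann problems on the subdomains would give only $\|B^{-1}\|\lesssim a^2$. Convection does better, by a discrete form of the parabolic Poincaré inequality.

**Lemma 3.1** *Under (3.1), $\|B^{-1}\|\lesssim b^2$. In the line case, $\|B^{-1}\|\lesssim a/\beta$.*

**Proof.** Let $\Pi f=0$, $u=A^{-1}f$, $v=(I-\Pi)u$ and $E^2=\langle Su,u\rangle$. Then $E^2\le\|f\|\,\|v\|$. The one-dimensional Poincaré inequality gives
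$$\|v\|\le\|(I-\Pi_x)u\|+CbE,\qquad\|(I-\Pi_x)u\|\lesssim aE.$$
If (3.1) holds and $\beta b\le1$, then $a\le4b$ and we are done.

Put $A_x=S_x+\beta D$. For any grid function $u'$, the flux $\Phi=\beta u'+D^Tu'$ satisfies $\Phi_{ij}-\Phi_{i-1,j}=(A_xu')_{ij}$ for $i\ge2$. The Poincaré inequality for $\Phi$ yields
$$\beta\|(I-\Pi_x)u'\|\le Ca\|A_xu'\|+\|D^Tu'\|. \tag{3.3}$$

If (3.1) holds and $\beta b>1$, let $u'$ be the spectral projection of $u$ onto the eigenvalues of $S_y$ in $[0,b^{-2}]$. This projection commutes with $A_x$ and $D^T$, so
$$\|u-u'\|\le bE,\qquad\|A_xu'\|\le\|f\|+E/b,\qquad\|D^Tu'\|\le E.$$
Since $a/\beta\le4b^2$ and $1/\beta\le b$, we obtain $\|v\|\lesssim bE+b^2\|f\|$. Hence $\|v\|\lesssim b^2\|f\|$.

In the line case $\Pi_y=I$, and (3.3) with $u'=u$ gives $\|v\|\lesssim(a/\beta)(\|f\|+E)$. This suffices because $a/\beta\le2$. □

### 3.2 Weak convection

When $\sigma=\beta+1/b$ is small, a sharp count also requires Chebyshev-type acceleration. For this we need a resolvent bound close to the positive axis. For $z\ne0$ put $\kappa(z)=\operatorname{dist}(z,[0,\infty))/|z|\le1$.

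**Lemma 3.2** *Assume (3.1). There is an absolute constant $C_0\ge3$ such that, if $|z|\le20$ and $\kappa(z)^4|z|^{1/2}\ge C_0\sigma$, then*
$$\|(B-z)^{-1}\|\lesssim\kappa(z)^{-3}|z|^{-1}.$$

**Proof.** Write $t=-z$, $\tau=|z|$, $\kappa=\kappa(z)$ and $g_t(x)=tx/(x+t)$. We use throughout that
$$|x+t|\ge\kappa(x+\tau)/3\qquad\text{for }x\ge0. \tag{3.4}$$

*Step 1: one dimension.* Define $\zeta$ by $\zeta+\zeta^{-1}=2+t$ and $|\zeta|<1$. Then $|\zeta|\ge1/23$ and $|1-\zeta|\le\sqrt\tau$. With $\zeta_1=\zeta/|\zeta|$, the number $2-\zeta_1-\zeta_1^{-1}$ is nonnegative, and $|1-\zeta\zeta_1|\le3|1-\zeta|$. Thus
$$\kappa\tau\le|\zeta+\zeta^{-1}-\zeta_1-\zeta_1^{-1}|=\frac{(1-|\zeta|)\,|1-\zeta\zeta_1|}{|\zeta|}\lesssim(1-|\zeta|)\sqrt\tau.$$
So $1-|\zeta|\gtrsim\kappa\sqrt\tau$. For $h=(1-\zeta)/(1+\zeta)$ it follows that
$$\operatorname{Re}h,\ \operatorname{Re}(1-\zeta)\gtrsim\kappa\sqrt\tau,\qquad|h|\lesssim\sqrt\tau/\kappa.$$
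The last bound uses $|1+\zeta|\ge1$ if $\tau\le1$, and $|1+\zeta|\ge1-|\zeta|$ otherwise.

Let $S_1$ be $S_x$ or $S_y$, viewed as an $L\times L$ matrix, and let $w$ be constant on the corresponding intervals. Write $S_1=\nabla^T\nabla$ with $(\nabla w)_i=w_{i+1}-w_i$. For $S_x$ the range is $0\le i\le L$, with $w_0=w_{L+1}=0$. For $S_y$ it is $1\le i<L$. Then
$$\langle g_t(S_1)w,w\rangle=\langle t(\nabla\nabla^T+t)^{-1}\nabla w,\nabla w\rangle.$$
Extend $\nabla w$ to $\mathbb Z$, evenly about $-\frac12$ and $L+\frac12$ for $S_x$, and oddly about $0$ and $L$ for $S_y$. On such extensions, $t(\nabla\nabla^T+t)^{-1}$ is convolution with $h\zeta^{|i|}$.

The extension is supported on clusters of at most two adjacent points, and the clusters are at least $b$ apart. The cluster containing $i$ contributes $h_i|(\nabla w)_i|^2$, where $h_i=h(1+\zeta)=1-\zeta$ for $i\in\{0,L\}$ and $h_i=h$ otherwise. The other clusters contribute a symmetric matrix with absolute row sums at most
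$$4|h|\sum_{j\ge1}|\zeta|^{jb}\le\frac{4|h|}{b(1-|\zeta|)}\lesssim\frac1{\kappa^2b}.$$
Using this both for $t$ and for $\tau$ in place of $t$, we find for large $C_0$ that
$$\operatorname{Re}\langle g_t(S_1)w,w\rangle\gtrsim\kappa\sqrt\tau\langle S_1w,w\rangle,\qquad\langle g_\tau(S_1)w,w\rangle\lesssim\sqrt\tau\langle S_1w,w\rangle. \tag{3.5}$$

*Step 2: two dimensions.* Let $w\in\operatorname{span}\{Z\}$ and $E^2=\langle Sw,w\rangle$. For $x,y\ge0$,
$$|g_t(x+y)-g_t(x)-g_t(y)|=\left|\frac{txy(x+y+2t)}{(x+t)(y+t)(x+y+t)}\right|\lesssim\frac{g_\tau(x)g_\tau(y)}{\kappa^3\tau}.$$
The space $\operatorname{span}\{Z\}$ is a tensor product, and $S_y\le4/b$ as a form on its second factor. The tensor product of the upper bounds in (3.5) therefore gives
$$\langle g_\tau(S_x)g_\tau(S_y)w,w\rangle\lesssim\tau E^2/b.$$
As $g_\tau$ is subadditive, we obtain for large $C_0$
$$\operatorname{Re}\langle g_t(S)w,w\rangle\gtrsim\kappa\sqrt\tau E^2,\qquad\langle g_\tau(S)w,w\rangle\lesssim\sqrt\tau E^2. \tag{3.6}$$
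Put $G=t(S+t)^{-1}$. By (3.4) and (3.6),
$$\|(I-G)w\|\lesssim\kappa^{-1}\tau^{-1/4}E,\qquad\|S^{1/2}Gw\|\lesssim\kappa^{-1}\tau^{1/4}E, \tag{3.7}$$
and the same bounds hold for $G^*$.

*Step 3: convection.* We have $\beta\|D(S+t)^{-1}\|\le3\beta/(2\kappa\sqrt\tau)\le\frac12$. Hence $R=(A+t)^{-1}$ exists and $\|R\|\le2/(\kappa\tau)$. The resolvent identities give
$$AR=I-G+\beta RDG=I-G+\beta GDR,$$
$$tAR=g_t(S)+\beta GDG-\beta^2GDRDG.$$
The first line, with (1.1) and (3.7), shows that
$$\|ARw\|,\ \|(AR)^*w\|\lesssim\kappa^{-1}\tau^{-1/4}E. \tag{3.8}$$
For the second line, accretivity of $D$ gives
$$\operatorname{Re}\langle GDGw,w\rangle\ge-\|DGw\|\,\|(G^*-G)w\|\ge-C\kappa^{-2}E^2.$$
The last term contributes at most $C\beta^2\kappa^{-3}\tau^{-1/2}E^2\lesssim\beta\kappa^{-2}E^2$ in modulus. For large $C_0$, (3.6) absorbs both errors:
$$\operatorname{Re}\langle tARw,w\rangle\gtrsim\kappa\sqrt\tau E^2. \tag{3.9}$$

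Now let $(B+t)v=f$ with $\Pi v=\Pi f=0$. Write $Bv=A(v+w)$ with $w\in\operatorname{span}\{Z\}$, so that $v=Rf-ARw$. Taking the inner product with $w$ and using $tR=I-AR$ gives
$$\langle tARw,w\rangle=-\langle f,(AR)^*w\rangle.$$
By (3.8) and (3.9), $E\lesssim\kappa^{-2}\tau^{-3/4}\|f\|$. Therefore $\|v\|\le\|Rf\|+\|ARw\|\lesssim\kappa^{-3}\tau^{-1}\|f\|$. □

### 3.3 The residual polynomial

We combine (3.2) with Lemma 3.1 by Cesàro averaging. Spectral sets with a circular cutout [2] exploit the same kind of information. For small $\sigma$ we first apply a polynomial version of Ingham's product of sinc functions [7].

**Theorem 3.3** *Under (3.1), there is a real polynomial $p$ of degree at most $C(b+\beta b^2)$ with $p(0)=1$ and $\|p(B)\|\le\frac12$. In the line case, degree $Ca$ suffices.*

**Proof.** Suppose $W$ is a real polynomial with $W(0)=0$, such that $W(B)$ is invertible and the Hermitian part of $W(B)^{-1}$ is at least $\frac12$. Then $\|I-W(B)\|\le1$. The polynomial
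$$p=\frac1l\sum_{i=0}^{l-1}(1-W)^i=\frac{1-(1-W)^l}{lW}$$
has $\|p(B)\|\le2\|W(B)^{-1}\|/l$. So we reach $\|p(B)\|\le\frac12$ with
$$\deg p\le4\|W(B)^{-1}\|\deg W. \tag{3.10}$$
By (3.2), $W(z)=z/(4(1+\beta))$ is admissible. With Lemma 3.1 this settles the line case, and also the case $\sigma\ge\sigma_0$ for any absolute constant $\sigma_0>0$.

Let $\sigma<\sigma_0\le1$, and put $\varrho=(C_0\sigma)^2$, which we may take below $1$. Let
$$\Omega=\{z:\ |z|\le20,\ \kappa(z)^8|z|\le\varrho\}\cup\{0\}.$$
By Lemma 3.2 and $\|B\|\le16$, the spectrum of $B$ lies inside $\Omega$, and $\|(B-z)^{-1}\|\lesssim1/\varrho$ on $\partial\Omega$. This boundary consists of the left half of $|z|=\varrho$, the curves $\arg z=\pm\arcsin((\varrho/|z|)^{1/8})$, and an arc of $|z|=20$. Hence $\int_{\partial\Omega}(\varrho/|z|)^2\,|dz|\lesssim\varrho$.

For $1\le j\le\varrho^{-7/16}$, let $l_j$ be the least odd integer with $l_j\ge\varrho^{-1/2}j^{-8/7}$. Define
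$$r_0(z)=\prod_j\frac{\sin l_j\phi}{l_j\sin\phi},\qquad z=40\sin^2\phi.$$
This is a real polynomial in $z$ of degree at most $\sum l_j\lesssim\varrho^{-1/2}$. The $j$th factor has modulus at most $e^{l_j|\operatorname{Im}\phi|}\min\{1,1/(l_j|\sin\phi|)\}$.

On $\partial\Omega$ write $|z|=\varrho X^2$ with $X\ge1$. Then
$$|\operatorname{Im}\phi|\lesssim|\operatorname{Im}\sqrt z|\le\kappa(z)|z|^{1/2}\le\varrho^{1/2}X^{3/4}.$$
All indices $j\le(X/13)^{7/8}$ occur in the product, and they have $l_j|\sin\phi|\ge2$. Thus
$$|r_0(z)|\le e^{CX^{3/4}}\,2^{1-(X/13)^{7/8}}\lesssim(\varrho/|z|)^3.$$
Cauchy's formula gives $\|r_0(B)\|\lesssim1$ and $\|Br_0(B)\|\lesssim\varrho$.

Let $\nu=\Lambda\varrho\le1$ with $\Lambda\ge1$. At $z=-\nu$, every factor of $r_0$ is at least $1$, and the first is at least $ce^{c\sqrt\Lambda}/\sqrt\Lambda$. Put
$$r_1(z)=-r_0(z)/r_0(-\nu),\qquad r_2(z)=zr_1(z)/\nu.$$
Fix an absolute $\Lambda$ so large that $\|r_1(B)\|,\|r_2(B)\|\le\frac15$, and then $\sigma_0$ so small that $\nu\le1$. Since $r_2(-\nu)=1$, the function $W(z)=z(1-r_2(z))/(z+\nu)$ is a polynomial, of degree $O(1/\sigma)$. Moreover,
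$$W(B)^{-1}=I+\nu B^{-1}+(r_1(B)+r_2(B))(I-r_2(B))^{-1}.$$
The last term has norm at most $\frac12$, so $W$ is admissible by (3.2). Lemma 3.1, (3.10) and $\sigma b\ge1$ give
$$\deg p\lesssim(1+\sigma^2b^2)/\sigma\lesssim\sigma b^2=b+\beta b^2.\qquad\square$$

## 4. Choosing the subdomains

### 4.1 Subdomains of a given width

**Proof of Theorem 1.2.** The upper bound is Theorem 3.3. For the lower bound let $\chi_j=\cos(\pi(j-\frac12)/b)$. This vector has zero sum on every interval across the flow, and $S_y\chi=\lambda\chi$ with $0<\lambda\le\pi^2/b^2$. The grid functions $r_i\chi_j$ thus form an invariant subspace of $A$ orthogonal to $Z$. On it, $B$ acts as the tridiagonal matrix $T=S_x+\beta D+\lambda$.

Let $y>0$ solve $\beta(e^y-1)+e^y+e^{-y}-2=\lambda$. Then the stencil of $T$ annihilates the sequence $e^{-yi}$, $i\in\mathbb Z$. Also $\beta y+y^2\le\pi^2/b^2$, whence $y(b+\beta b^2)<14$.

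Let $1\le k\le(b+\beta b^2)/125$. Put $r_i=e^{-yi}$ for $i\le4k$ and $r_i=0$ otherwise. Every $p\in\mathcal P_k$ has $(p(T)r)_i=r_i$ for $k<i\le3k$. Hence
$$\|p(T)r\|^2/\|r\|^2\ge\tfrac12e^{-6ky}>\tfrac14.\qquad\square$$

A square can therefore be stretched along the flow by a factor $1+\beta b$ without changing the order of $J$. Here $\beta b$ is the Péclet number based on the subdomain width.

### 4.2 A given number of subdomains

**Proof of Theorem 1.1(ii).** For any integer $1\le a\le L$, the set $\{1,\dots,L\}$ splits into intervals with lengths in $[a,2a]$. Note that $1<K\le N\le L$.

If $\beta\ge N$, then $K=N$. Use the line case with $a=\lceil N\rceil\le2\beta$ and $b=1$.

If $\beta<N$, take $a=\lceil K\rceil$ and $b=\lceil N/K\rceil$. Here $\max\{N/K,\beta N^2/K^2\}=K$. So $K\le b+\beta b^2\le6K$, and (3.1) holds.

In both cases there are at most $n/(ab)\le m$ subdomains, and Theorem 3.3 gives $J\lesssim K$. □

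The table lists the resulting orders of magnitude for $m\ge L$. The last column assumes that $N=b^2$, where $b\ge2$ divides $L$, and that $L\ge b+\beta b^2$.

| mesh Péclet number | optimal $a\times b$ | optimal $J$ | $J$ for squares |
|---|---|---|---|
| $\beta\le N^{-1/2}$ | $N^{1/2}\times N^{1/2}$ | $N^{1/2}$ | $N^{1/2}$ |
| $N^{-1/2}\le\beta\le N$ | $(\beta N^2)^{1/3}\times(N/\beta)^{1/3}$ | $(\beta N^2)^{1/3}$ | $\beta N$ |
| $\beta\ge N$ | $N\times1$ | $N$ | $\beta N$ |

**Remark.** The lower bounds hold for every method whose residual after $k$ products with $PA$ is $p(B)r$ with $p\in\mathcal P_k$. This includes restarted GMRES and Bi-CGSTAB. Taking powers of the polynomial in Theorem 3.3, the rectangles above reach a relative residual $\varepsilon\le\frac12$ in $O(K\log(1/\varepsilon))$ GMRES iterations.

## 5. Conclusions

For the channel problem on large grids, the unit aspect ratio of [5] gives the optimal order of iterations precisely when the subdomain Péclet number stays bounded. Beyond that range, rectangles with $a\asymp\beta b^2$ do better, until they become single grid lines. When $m\ge L$, no positive deflation with $m$ vectors, eigenvector deflation included, improves on the best rectangles by more than an absolute constant.

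These results concern worst-case right-hand sides in exact arithmetic, and we have not tried to optimize the constants. Variable flows, additional preconditioners and deflations that are not positive are not covered.
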